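# Exact Instrumental Variable Synthesis and Its Price

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) synthesis combines $m$ noisy candidates into a substitute for a valid but unobserved binary instrument. The candidates may be dependent or invalid, in ways too faint to detect yet large enough to bias inference. We determine when synthesis can remove this bias and what removing it costs. Suppose that at most $s$ candidates are invalid and that the others form unknown dependent groups of size at most $d$. The Wald ratio of the latent instrument is identified if and only if $m>s+\max(s,d)$. Whenever it is identified, we give an efficient estimator that is asymptotically normal uniformly over the model, with no separation condition. For many equally accurate candidates, we find the exact exponential rate of the variance in excess of that of an oracle who observes the instrument. If each candidate errs with probability $p$, protecting against a fraction $\varepsilon$ of invalid candidates leaves this rate unchanged exactly when $\varepsilon\le\frac12-\sqrt{p(1-p)}$. Past a second sharp threshold, every regular estimator has exponentially large variance. A non-regular estimator still tracks the oracle for every $\varepsilon<\frac12$.

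## 1 Introduction

Instrumental variables allow one to estimate the effect of a risk factor $x$ on an outcome $y$ despite unobserved confounding. In Mendelian randomization, one often has many weak candidates and no single convincing instrument. Allele scores pool the candidates into one summary (Burgess and Thompson, 2013). Ivy (Kuang et al., 2020) treats them as noisy views of a latent binary instrument $z$. It learns which candidates are valid and which are dependent, and then imputes $z$.

The aim is to draw the inference one would have drawn from $z$ itself. Three obstacles remain. Ivy requires invalid candidates to be independent of $z$. Its main guarantees require the structure to be recovered, although violations of size $n^{-1/2}$ cannot be reliably detected in $n$ samples and cause bias as large as the standard error. Finally, an imputed instrument is noisy even when the model is known, and this noise biases nonlinear estimands.

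The second obstacle is familiar throughout the invalid-IV literature. Under the majority rule, selection methods give intervals that are valid only pointwise, and the standard uniformly valid intervals are conservative (Kang et al., 2024).

We show that the binary nature of $z$ removes all three obstacles. Debias each candidate, and evaluate the multilinear polynomial of majority vote at the debiased values. The result is exactly unbiased for $z$, whichever minority is invalid. Starting from this observation, we prove the following.

- **When exact inference is possible.** The counting condition $m>s+\max(s,d)$ is necessary for identification. It is also sufficient for efficient estimation with uniformly exact asymptotic coverage (Theorem 1).
- **What it costs.** The excess variance over the oracle is exponentially small when $s$ and $d$ are below a constant multiple of the total information in the candidates. It is exponentially large when $s$ is above another such multiple (Theorem 2). For equally accurate candidates we determine the exponent, which has two phase transitions (Theorem 3).
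- **What lies past the transition.** With many weak candidates, a non-regular estimator is uniformly equivalent to the oracle for any invalid fraction below one half (Theorem 4).

Discreteness matters. With a Gaussian latent instrument, one possibly invalid candidate already rules out regular asymptotically linear estimation (Appendix B.7).

## 2 Background

A valid instrument is associated with $x$, is independent of the confounders, and affects $y$ only through $x$. As in Kuang et al. (2020), the variables $z,x,y$ and the candidates $w_1,\dots,w_m$ take values in $\{\pm1\}$.

### 2.1 Effect Estimation

Write $o=(x,y)$, and let $q$ be the probability table of $(z,o)$. The estimand is the Wald ratio of logistic regression coefficients,
$$\alpha=\frac{\beta_{zy}}{\beta_{zx}},\qquad \beta_{zy}=\tfrac12\sum_{z,y}zy\log q(z,y),$$
with $\beta_{zx}$ defined in the same way. An *oracle* who observes $z$ plugs in the empirical table. The oracle's influence function is
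$$\psi(z,o)=\frac1{2\beta_{zx}}\left(\frac{zy}{q(z,y)}-\alpha\frac{zx}{q(z,x)}\right)=:\psi_0(o)+z\psi_1(o),\tag{1}$$
and its asymptotic variance is $\sigma_{\rm or}^2=\mathbb E\psi^2$.

An estimator is *regular* at a law if the limit distribution of $\sqrt n(\hat\alpha-\alpha)$ is unchanged by $n^{-1/2}$-perturbations of that law along smooth paths in the model. This is the property behind ordinary normal confidence intervals.

### 2.2 IV Synthesis

Ivy draws a summary $\hat z$ from the posterior of $z$ given $w$. This attenuates both regression coefficients, by different factors.

**Example 1.** Let $z$ be uniform, with $\mathbb E[x\mid z]=0.8z$ and $\mathbb E[y\mid z]=0.4z$. Take three conditionally independent valid candidates with $\mathbb E[w_j\mid z]=z/2$. A draw from the true posterior has $\mathbb E[\hat z\mid z]=\rho z$, where $\rho=29/56$. Its Wald ratio is $\operatorname{artanh}(0.4\rho)/\operatorname{artanh}(0.8\rho)\approx0.477$, whereas $\alpha\approx0.386$.

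A gap remains for every finite $m$, because $\rho<1$. Theorem 2 of Kuang et al. (2020) therefore needs an extra bias term; its proof treats $y$ as independent of $z$ given $w$. We avoid attenuation by letting the summary take values outside $[-1,1]$.

## 3 Exact IV Synthesis

We state the model, give the estimator, and then present our results. Proofs are in Appendix B.

### 3.1 Problem Setup

**Notation.** Let $Q$ be the law of $(z,w,o)$ and $P_Q$ the law of the observables $(w,o)$. Distances between laws are in the $\ell_1$ norm. We give $o$ the index $0$, so that $w_0=o$ and $w_A$ is defined for each $A\subseteq\{0,\dots,m\}$. The *accuracy* of candidate $j$ is
$$\mu_j=\tfrac12\big(\mathbb E[w_j\mid z=1]-\mathbb E[w_j\mid z=-1]\big).$$
If $\mu_j\ne0$, the *debiased candidate* $t_j$ is the affine function of $w_j$ with $\mathbb E[t_j\mid z]=z$. We define $\mu_0$ and $t_0$ in the same way from $x$.

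**Inputs and Outputs.** We receive $n$ independent samples from $P_Q$, bounds $s\ge0$ and $d\ge1$, and a constant $c\in(0,1/20]$. We return an estimate of $\alpha$ and a standard error. Throughout, $r=\max(s,d)$.

### 3.2 Assumptions

A *structure* is a partition $G$ of $\{0,\dots,m\}$ in which the block containing $0$ has at most $s$ candidates and every other block has at most $d$. Candidates in the block of $0$ are *invalid*, and the others are *valid*. Let $\mathcal Q_c(G)$ be the set of laws satisfying:

- **(A1)** Given $z$, the vectors $w_B$, $B\in G$, are independent.
- **(A2)** Every cell of $q$ is at least $c$, and $\mu_0\ge c$.
- **(A3)** Every valid candidate has $|\mu_j|\ge c$.

The model $\mathcal Q_c$ is the union of these sets over all structures. The sign of $\mu_0$ only fixes the labeling of $z$.

The invalid candidates may have any joint law with $(z,x,y)$. They may be confounded, act directly on $y$, or mediate the effect of $x$, as in the example that Kuang et al. (2020) give of Ivy's limitations. Dependence within a valid block is also unrestricted. No lower bound is placed on the size of any violation or dependency.

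Our counting condition is
$$m>s+\max(s,d).\tag{2}$$
It says that a majority of the candidates are valid and that the valid ones cannot all lie in one block. Ivy's assumptions imply (2) when $s$ and $d$ take their true values. For $m\ge3$, the choice $s=d=\lceil m/2\rceil-1$ always satisfies it.

### 3.3 Algorithmic Framework

We identify a function on $\{\pm1\}^k$ with its multilinear extension to $\mathbb R^k$.

**Lemma 1.** *Let $M:\{\pm1\}^k\to\{\pm1\}$, $b\in\{\pm1\}$ and $A\subseteq[k]$. Suppose $M(v)=b$ whenever $v_l=b$ for all $l\notin A$. If the $t_l$ with $l\in A$ are fixed real numbers and the other $t_l$ are independent with mean $b$, then $\mathbb EM(t)=b$.*

*Proof.* By multilinearity, taking the expectation replaces each $t_l$, $l\notin A$, by $b$. What remains is a multilinear polynomial in $t_A$. It equals $b$ on the cube, and hence everywhere. ∎

For example, with three candidates and $d=1$, the summary
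$$\operatorname{Maj}(t_1,t_2,t_3)=\tfrac12(t_1+t_2+t_3-t_1t_2t_3)$$
has mean $z$ given $(z,x,y)$ even if one candidate is invalid and wrongly debiased.

The general estimator imposes the same kind of insensitivity on an influence function. Let $\mathcal B(G)$ be the collection of blocks of all structures that are coarser than or equal to $G$. For $Q$ satisfying (A1), we seek $\varphi$ with
$$\mathbb E_Q[\varphi(w,o)-\psi_Q(z,o)\mid z,w_B]=0\qquad\text{for all }B\in\mathcal B(G).\tag{3}$$
Here the conditional expectation integrates out the blocks outside $B$, so it is defined at every value of $w_B$. Let $T_GQ$ be the law that keeps the marginals of $(z,w_B)$, $B\in G$, and makes these blocks independent given $z$.

**Step 1: Fit a Pilot Model.** Let $\hat P$ be the empirical law of the first $\lceil n^{3/4}\rceil$ samples. Call $G$ *plausible* if some $Q\in\mathcal Q_c(G)$ has $\|P_Q-\hat P\|\le n^{-1/3}$. Let $\tilde Q$ be any one of these laws. Let $\hat G$ be the common refinement of all plausible structures, and set $\hat Q=T_{\hat G}\tilde Q$.

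**Step 2: Synthesize.** Choose $\hat\varphi$ to minimize $\mathbb E_{\hat Q}\varphi^2$ subject to
$$\mathbb E_{\hat Q}\varphi=0,\qquad\|\varphi\|_\infty\le\log n,\qquad\big|\mathbb E_{\hat Q}[\varphi-\psi_{\hat Q}\mid z,w_B]\big|\le n^{-1/4}\quad(B\in\mathcal B(\hat G)).$$

**Step 3: Estimate.** Let $\hat\alpha$ be $\alpha(\hat Q)$ plus the average of $\hat\varphi$ over the remaining samples. Set $\hat\sigma^2=\mathbb E_{\hat Q}\hat\varphi^2$. If a step is infeasible, return $(\hat\alpha,\hat\sigma)=(0,1)$.

Step 1 need not find the true structure. It detects the large violations, and Step 2 cancels the first-order effect of those it misses.

### 3.4 Theoretical Analysis

Let $G_Q$ be the common refinement of all $G$ with $Q\in\mathcal Q_c(G)$. Let $\sigma^2(Q)$ be the minimum of $\mathbb E_Q\varphi^2$ subject to (3) with $G=G_Q$. Call $Q$ *interior* if all its cells are positive, the inequalities in (A2) are strict, and no $|\mu_j|$ equals $c$.

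**Identification and Inference.**

**Theorem 1.** *Fix $m,s,d,c$.*

*(a) If (2) fails, two laws in $\mathcal Q_c$ have the same observable law and different values of $\alpha$.*

*(b) If (2) holds, $P_Q$ determines $Q$, and*
$$\sup_{Q\in\mathcal Q_c}\ \sup_{v\in\mathbb R}\left|\Pr\nolimits_Q\left(\frac{\sqrt n(\hat\alpha-\alpha(Q))}{\hat\sigma}\le v\right)-\Pr(N(0,1)\le v)\right|\longrightarrow0.$$

*(c) If (2) holds and $Q$ is interior, then $\hat\alpha$ is regular at $Q$ with asymptotic variance $\sigma^2(Q)$. No regular estimator has smaller asymptotic variance.*

**Remark.** The proof of (b) and (c) applies to any smooth function of $q$ whose oracle variance is bounded away from zero. This includes the local average treatment effect.

**The Price of Exactness.** Assume (2), and write $\Delta(Q)=\sigma^2(Q)-\sigma^2_{\rm or}$. Measure the information in the candidates by the total squared Hellinger distance
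$$I=\sum_{B\in G_Q,\ 0\notin B}\Big(1-\sum_{v}\sqrt{Q(w_B=v\mid z=1)\,Q(w_B=v\mid z=-1)}\Big).$$

When all blocks of $G_Q$ are singletons, call $f(w)$ an *$s$-exact summary* if $\mathbb E[f\mid z,w_S]=z$ for every set $S$ of at most $s$ candidates. Such summaries exist for $2s<m$ by Lemma 1. Define
$$V_s=\min_{f\ s\text{-exact}}\ \frac12\sum_{b=\pm1}\mathbb E[(f-z)^2\mid z=b],\qquad J=\sum_{j=1}^m\frac{\mu_j^2}{\min_b\operatorname{Var}(w_j\mid z=b)}.$$
The quantities $I$ and $J$ have the same order when the conditional variances are bounded below.

**Theorem 2.** *There is a constant $K$, depending only on $c$, such that the following hold at every interior $Q$.*

*(a) If $I\ge12r+6$, then $\Delta(Q)\le Ke^{-I/6}$.*

*(b) If all blocks of $G_Q$ are singletons, then $\Delta(Q)\ge V_s/K$. If also $d\le s$, then $\Delta(Q)\le KV_s$. For singleton blocks and $s+1\ge J$,*
$$V_s\ge\Big(\frac{s+1}{eJ}\Big)^{s+1}.$$

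**Remark.** Identification depends on the number of candidates, but precise regular inference depends on their total information. In (b) every candidate is in fact valid. The variance is the cost of not knowing this.

**The Exact Exponent.** Suppose now that the candidates are valid and conditionally independent, with $\mathbb E[w_j\mid z]=\mu z$ and $0<\mu<1$. Put
$$a=\frac{\mu}{\sqrt{1-\mu^2}},\qquad\Phi_\pm(\zeta)=\log(1+|\zeta\mp a|^2),\qquad\Phi=\min(\Phi_+,\Phi_-).$$
For $0\le\varepsilon\le\frac12$, let $\mathcal U_\varepsilon$ be the set of subharmonic functions $u\le\Phi$ on $\mathbb C$ that satisfy $u(\zeta)\le\varepsilon\log|\zeta\mp a|^2+O(1)$ near $\pm a$. Define
$$\Gamma(\varepsilon)=\sup_{u\in\mathcal U_\varepsilon}u(0).$$

**Theorem 3.** *If $m\to\infty$ and $s/m\to\varepsilon\in[0,\frac12)$, then*
$$V_s=\exp\big(-m\Gamma(\varepsilon)+o(m)\big).$$
*The function $\Gamma$ is continuous, concave and nonincreasing on $[0,\frac12]$. Moreover:*

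*(a) $\Gamma(\varepsilon)=-\frac12\log(1-\mu^2)$ if and only if $\varepsilon\le\varepsilon_*:=\frac12\big(1-\sqrt{1-\mu^2}\big)$.*

*(b) $\Gamma(\frac12)=\log\frac{\sqrt{1+4a^2}-1}{2}$.*

*(c) Let $\varepsilon_c=\sup\{\varepsilon:\Gamma(\varepsilon)>0\}$. Then $V_s$ decays exponentially for $\varepsilon<\varepsilon_c$ and grows exponentially for $\varepsilon>\varepsilon_c$. We have $\varepsilon_*<\varepsilon_c\le ea^2$, and $\varepsilon_c=\frac12$ if and only if $\mu^2\ge\frac23$.*

**Remark.** By Theorem 2(b), $\Gamma$ is also the exponent of $\Delta(Q)$ when $d\le s$. The value in (a) is the Chernoff exponent of the best classifier of $z$ that trusts every candidate. With error rate $p=(1-\mu)/2$, we have $\varepsilon_*=\frac12-\sqrt{p(1-p)}$. Candidates that are right 80% of the time thus allow a 10% invalid fraction with no loss in the exponent. Regular inference approaches the oracle for every invalid fraction below one half exactly when they are right with probability at least $(1+\sqrt{2/3})/2\approx0.908$.

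**Beyond Regular Estimators.** The lower bounds above concern estimators that cancel local bias exactly. Tolerating a very small bias avoids them. Let $\hat q_{\rm or}$ be the oracle's empirical table.

**Theorem 4.** *Assume (A1) and (A2), and suppose every valid candidate has $|\mu_j|\ge\mu$, for a given $\mu>0$. Put*
$$g=\Big\lfloor\frac{m-2s}{3d}\Big\rfloor,\qquad L=8c^2\mu^2g,$$
*and suppose $L\ge3$. There are an estimator $\hat q$ and a constant $K$, depending only on $c$, with the following property. If $\gamma\ge1$ and $n\ge K\mu^{-2}(\log m+\gamma)$, then with probability at least $1-e^{-\gamma}$,*
$$\|\hat q-\hat q_{\rm or}\|\le K\left(e^{-L/2}\sqrt{\frac{m+\gamma}{n}}+\frac{m+\gamma}{nL}\right).$$

**Remark.** Suppose $s/m$ stays below a constant less than $\frac12$, and
$$m\mu^2\gg d\log m,\qquad n\mu^2\gg\log m,\qquad n\mu^4\gg d^2.$$
Then $\alpha(\hat q)-\alpha(\hat q_{\rm or})=o_P(n^{-1/2})$ uniformly. The usual interval computed from $\hat q$ therefore has the oracle's asymptotic coverage and length, even if $\mu\to0$.

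## 4 Conclusion

For a latent binary instrument, uniformly exact inference is possible as soon as the effect is identified. Its cost is governed by the number of tolerated invalid candidates relative to the total information, and that cost has a sharp transition.

Our estimators search over structures and do not run in time polynomial in $m$. We also have no closed form for $\Gamma$ between $\varepsilon_*$ and $\frac12$. Both problems remain open.

# Appendix

Appendix A reviews earlier work. Appendix B contains the proofs and an example showing the role of discreteness.

## A Related Work

### A.1 Overview

The majority rule is due to Han (2008) and Kang et al. (2016). Selection methods such as that of Guo et al. (2018) attain the variance of an estimator that knows the valid set, provided selection is consistent. Guo (2023) gives uniformly valid intervals without that proviso. Burman et al. (2026) study selection-free inference for mode-based estimators under the plurality rule. These works do not assume a latent instrument. Our guarantees rely on that extra structure.

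Identification from three independent views goes back to Kruskal (1977); see also Allman et al. (2009). Ratner et al. (2019) use the corresponding moment identities in weak supervision, and Varma et al. (2019) learn dependencies under incoherence and signal-strength conditions. Bowers and Culpepper (2022) prove generic identifiability for latent class models with unknown blocks. For two classes, Lemma 2 below gives Lipschitz identification at every point of our model, under a sharp condition.

Nondifferential misclassification of an instrument does not bias the *linear* Wald ratio (Jiang and Ding, 2020). Example 1 and the necessity of $m>s+d$ concern the logistic ratio and the table $q$.

### A.2 Method Comparison

**Latent variables with trusted proxies.** Zhou and Tchetgen Tchetgen (2024) relate oracle and observed-data influence functions for a hidden binary treatment. Egami and Shin (2026) combine debiased proxies into unbiased, Neyman-orthogonal substitutes for a latent label. Debiasing and first-order orthogonality to calibration error are therefore not new. Both works require the proxies to be independent given the latent variable and specified observed variables. We allow this to fail on unknown sets.

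**Union models.** Sun et al. (2023) and Yu et al. (2025) avoid selection by imposing conditional mean restrictions over all possible valid sets. Condition (3) follows that idea. Their identification needs relevant interactions or strengthened completeness conditions. Here a counting condition guarantees a solution, and we quantify its variance as the union grows.

**Other tools.** The proof of Theorem 3 uses standard weighted potential theory (Ransford, 1995; Saff and Totik, 1997). The function $\frac12-\sqrt{p(1-p)}$ also appears in the linear programming bound for codes (McEliece et al., 1977). The min–max combination of pairwise estimators in Theorem 4 follows Juditsky and Nemirovski (2020).

## B Extended Theoretical Results

In B.1–B.3, $K$ denotes a constant depending on $m$ and $c$. In B.4 and B.6 it depends only on $c$. Its value may change between lines.

We use two preliminary facts. First, (1) and (A2) give
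$$\psi_1(x,1)-\psi_1(x,-1)=\frac1{4\beta_{zx}}\sum_{z,y}\frac1{q(z,y)},$$
with $\beta_{zx}$ bounded above and away from zero. Hence $\|\psi_1\|_\infty$ and $\sigma_{\rm or}$ are bounded above and away from zero in terms of $c$.

Second, the common refinement $G\wedge G'$ of two structures is a structure. Each of its valid candidates is valid in $G$ or in $G'$. The maps $T_G$ are Lipschitz under (A2), and $T_GT_{G'}=T_{G\wedge G'}$. In particular, $Q\in\mathcal Q_c(G_Q)$.

### B.1 Stable Identification

**Lemma 2.** *Under (2), all $Q,Q'\in\mathcal Q_c$ satisfy $\|Q-Q'\|\le K\|P_Q-P_{Q'}\|$.*

*Proof.* Let $Q\in\mathcal Q_c(G)$ and $Q'\in\mathcal Q_c(G')$. Set $\eta=\|P_Q-P_{Q'}\|$, and write $\approx$ for equality up to $K\eta$. We may assume that $\eta$ is smaller than any prescribed constant.

**Three anchors.** Form a bipartite multigraph whose vertices are the blocks of $G$ and the blocks of $G'$. Each index in $\{0,\dots,m\}$ is an edge joining its two blocks. A vertex cover must include a block containing $0$, so two covering vertices would contain at most $s+r<m$ candidates. Every cover therefore has at least three vertices.

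By König's theorem, three indices lie in distinct blocks of $G$ and in distinct blocks of $G'$. Call them *anchors*. If an anchor shares a block with $0$ in both partitions, replace it by $0$.

Put $u_0=x$ and $u_j=w_j$ for $j\ge1$. Let $\pi=Q(z=1)$ and $\lambda_j=2\sqrt{\pi(1-\pi)}\,\mu_j$. For indices in distinct blocks,
$$\operatorname{Cov}(u_i,u_j)=\lambda_i\lambda_j,\qquad\mathbb E\prod_{l\in\{i,j,k\}}(u_l-\mathbb Eu_l)=\frac{1-2\pi}{\sqrt{\pi(1-\pi)}}\,\lambda_i\lambda_j\lambda_k.\tag{4}$$
The same identities hold for $Q'$, with primes.

Each anchor is $0$ or is valid in one of the structures, so $|\lambda_j|$ or $|\lambda_j'|$ is bounded below. Some anchor $k$ is valid in both. The relations $\lambda_j\lambda_k\approx\lambda_j'\lambda_k'$ then bound all six loadings away from zero.

Thus (4) determines the three loadings and $\pi$ in a Lipschitz way, up to relabeling $z$. Relabel $z$ in $Q'$ if necessary. Since $\mathbb E[u_j\mid z]=\mathbb Eu_j+\mu_j(z-\mathbb Ez)$, the two laws of $(z,u_j)$ now agree up to $K\eta$ for each anchor $j$.

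**Transfer.** Suppose that under both laws an anchor variable $u_j$ is independent of $w_A$ given $z$, up to $K\eta$. With $t_j$ debiased under $Q$,
$$Q(z=b,w_A=v)\approx\mathbb E_{P_Q}\Big[\frac{1+bt_j}2\mathbf 1\{w_A=v\}\Big]\approx Q'(z=b,w_A=v).\tag{5}$$

**Blocks.** Fix $B\in G$, and choose two anchors $j,k\notin B$. Let $B'$ be the block of $G'$ containing $j$. The set $(B\cap B')\cup\{j\}$ avoids both blocks of $k$. By (5), its joint law with $z$ is approximately the same under $Q$ and $Q'$.

Under $Q$, $w_j$ is independent of $w_{B\cap B'}$ given $z$, so this holds approximately under $Q'$. Under $Q'$, the pair $(w_j,w_{B\cap B'})$ is exactly independent of $w_{B\setminus B'}$ given $z$. Hence $w_j$ is approximately independent of all of $w_B$ given $z$, under both laws. A second use of (5) shows that the laws of $(z,w_B)$ approximately agree.

The same holds for blocks of $G'$ by symmetry. Taking $B\ni0$ and using $\mu_0,\mu_0'\ge c$ shows that no relabeling was made. Finally,
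$$Q=T_GQ\approx T_GQ'=T_{G\wedge G'}Q'\approx T_{G\wedge G'}Q=T_{G'}Q\approx T_{G'}Q'=Q'.\qquad∎$$

### B.2 Existence of an Exact Influence Function

**Lemma 3.** *Under (2), every $Q\in\mathcal Q_c(G)$ admits a solution of (3) with $\|\varphi\|_\infty\le K$.*

*Proof.* Let $G$ have $s_0$ invalid candidates and valid blocks $B_1,\dots,B_k$. Put $s'=s-s_0$. Choose one candidate from each valid block, and let $t\in\mathbb R^k$ collect their debiased values. For $b=\pm1$, define the weighted vote
$$M^b(v)=\begin{cases}b&\text{if }\sum_{l:v_l=b}|B_l|>s',\\-b&\text{otherwise.}\end{cases}$$

Split $\psi_1=h^{+1}+h^{-1}$, where $h^{-1}=\mathbb E[\psi_1\mid z=-1]\,(1-t_0)/2$. Both parts are functions of $o$, and $\mathbb E[h^b\mid z=-b]=0$. Set
$$\varphi=\psi_0+h^{+1}M^{+1}(t)+h^{-1}M^{-1}(t).$$
This is bounded by $K$. Fix $B\in\mathcal B(G)$ and a value of $z$. To apply Lemma 1, set all votes outside $B$ equal to $z$.

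If $0\in B$, the valid blocks inside $B$ have total weight at most $s'$. The other valid blocks have weight at least $m-s>s'$. Both $M^{+1}$ and $M^{-1}$ therefore equal $z$, and Lemma 1 gives $\mathbb E[\varphi\mid z,w_B]=\psi_0+z\psi_1$.

If $0\notin B$, the valid blocks outside $B$ have weight at least $m-s_0-d>s'$. So $M^z(t)$ has conditional mean $z$. Also, $o$ is independent of $(t,w_B)$ given $z$, and $h^{-z}$ has conditional mean zero. Hence
$$\mathbb E[\varphi\mid z,w_B]=\mathbb E[\psi_0+zh^z\mid z]=\mathbb E[\psi\mid z,w_B].\qquad∎$$

### B.3 Proof of Theorem 1

**Part (a).** Suppose first that $m\le s+d$. Let $z$ be uniform. Let $\min(m,d)$ candidates all equal one bit $u$ with $\mathbb E[u\mid z]=\nu z$, and let the others be independent fair coins. Independently given $z$, let
$$Q(x,y\mid z)=\tfrac14\big(1+bzx+bzy/2\big).$$
The observable law depends only on $\nu b$. The choices $(\nu,b)=(\frac12,\frac15)$ and $(\frac14,\frac25)$ both lie in $\mathcal Q_c$. They give different values of $\alpha=\operatorname{artanh}(b/2)/\operatorname{artanh}(b)$.

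Suppose next that $m\le2s$. Split the candidates into two sets of size at most $s$. Let $z,z'$ be independent uniform bits, and make all observed bits independent given $(z,z')$. Give them the following conditional means: $z/2$ in the first set, $z'/2$ in the second, $(z+z')/4$ for $x$, and $z/4$ for $y$. Either bit can serve as the latent instrument, with the other bit's candidates declared invalid. The first choice gives $\alpha=1$ and the second gives $\alpha=0$.

**Part (b).** Identification is Lemma 2. Let $Q\in\mathcal Q_c(G)$ and $\tau=n^{-1/3}$. The event $\|\hat P-P_Q\|\le\tau$ has probability tending to one uniformly. We condition on a pilot sample in this event. Then $G$ is plausible, so $\hat G$ refines $G$.

By Lemma 2, all laws that fit in Step 1 are within $K\tau$ of each other. Hence $\|T_{G'}\tilde Q-\tilde Q\|\le K\tau$ for every plausible $G'$. Composing these finitely many Lipschitz maps gives $\|\hat Q-Q\|\le K\tau$.

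Each valid candidate of $\hat G$ is valid in some plausible structure. So $\hat Q\in\mathcal Q_{c/2}(\hat G)$ for large $n$, and Step 2 is feasible by Lemma 3.

Both $Q$ and $\hat Q$ factorize over $G$ given $z$. Write
$$Q(\cdot\mid z)=\bigotimes_{B\in G}\big(\hat Q_B(\cdot\mid z)+D_{B,z}\big),\qquad\|D_{B,z}\|\le K\tau,$$
and integrate $\hat\varphi-\psi_{\hat Q}$ against the expanded product.

- A term with one factor $D_{B,z}$ is at most $K\tau n^{-1/4}$, because $B\in\mathcal B(\hat G)$.
- A term with two or more such factors is at most $K\tau^2\log n$.
- The leading term is at most $n^{-1/4}$ and averages to zero under $\hat Q(z)$. Its average under $Q(z)$ is therefore at most $K\tau n^{-1/4}$.

Taylor's theorem gives $\alpha(Q)=\alpha(\hat Q)+\mathbb E_Q\psi_{\hat Q}+O(\tau^2)$. Together,
$$|\alpha(\hat Q)+\mathbb E_Q\hat\varphi-\alpha(Q)|\le Kn^{-7/12}.$$

The constraint for the block containing $0$ gives $\hat\sigma\ge\sigma_{\rm or}(\hat Q)-n^{-1/4}\ge1/K$. Also, $|\operatorname{Var}_Q\hat\varphi-\hat\sigma^2|\le K\tau\log^2n$. The remaining $n-o(n)$ samples are independent of the pilot, and $|\hat\varphi|\le\log n$. The Berry–Esseen theorem now proves (b).

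**Part (c).** If $Q\notin\mathcal Q_c(G')$, then identification and compactness place $P_Q$ at positive distance from the observable laws of $\mathcal Q_c(G')$. So on the pilot event, $\hat G=G_Q$ for large $n$.

Let $\varphi_Q$ attain $\sigma^2(Q)$. After centering under $\hat Q$, it is feasible in Step 2 for large $n$, since $\tau=o(n^{-1/4})$. Thus $\hat\sigma^2\le\sigma^2(Q)+o(1)$. Since $Q$ has full support, $\hat\varphi$ stays bounded. Each of its limit points satisfies (3), so $\hat\sigma^2\to\sigma^2(Q)$ in probability. Contiguity and (b) give regularity.

For the lower bound, take $B\in\mathcal B(G_Q)$ and a mean-zero function $h(z,w_B)$. The path $Q_\theta\propto Qe^{\theta h}$ stays in $\mathcal Q_c$ for small $|\theta|$. Its observable score is $\mathbb E[h\mid w,o]$, and the derivative of $\alpha$ along it is $\mathbb E[\psi h]$. A mean-zero $\varphi(w,o)$ is therefore a gradient for this cone of scores exactly when it satisfies (3).

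The asymptotic variance of a regular estimator is at least the smallest squared norm of a gradient. This holds even if the tangent cone is not convex (van der Vaart, 1998, Theorem 25.20). That smallest squared norm is $\sigma^2(Q)$. ∎

### B.4 Proof of Theorem 2

Condition (3) implies $\mathbb E[\varphi\mid z,o]=\psi$. Therefore $\Delta(Q)$ is the minimum of $\mathbb E(\varphi-\psi)^2$ subject to (3).

**Part (a).** Each block contributes at most $1$ to $I$. Greedy grouping gives at least $\lfloor I/6\rfloor$ disjoint groups of valid blocks, each contributing at least $5$. Keep $k$ groups, where $k$ is the largest odd integer not exceeding $I/6$. Then $k\ge2r+1$ and $k>I/6-2$.

Hellinger affinity is multiplicative, so each group has affinity at most $e^{-5}$. The two error probabilities of its likelihood ratio test for $z$ thus sum to at most $e^{-5}$. Let $t_l$ be the debiased test of group $l$. Given $z$, the variables $e_l=(1-zt_l)/2$ are independent with mean zero and variance at most
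$$v=\frac{e^{-5}}{(1-e^{-5})^2}<\frac{e^{-2}}{16}.$$

Put $f=\operatorname{Maj}(t_1,\dots,t_k)$. Any $B\in\mathcal B(G_Q)$ meets at most $r$ groups. Conditioning on $z$, $w_B$, $o$ and those groups, Lemma 1 shows that $\varphi=\psi_0+\psi_1f$ satisfies (3).

The quantity $(1-zf)/2$ is a multilinear polynomial in $(e_l)$. On $\{0,1\}^k$ it is the indicator that more than half the coordinates equal one. By Möbius inversion, its coefficient on a set $A$ vanishes for $|A|<k/2$ and is at most $2^{|A|}$ in absolute value. Hence
$$\mathbb E[(f-z)^2\mid z]\le4\sum_{|A|>k/2}(4v)^{|A|}\le4(16v)^{k/2}\le4e^{-k}.$$
Since $\psi_1$ is bounded, (a) follows.

**Part (b).** Let $\varphi$ satisfy (3), and choose $o$ with $|\psi_1(o)|\ge1/K$. Applying (3) to $B=\{0\}\cup S$ shows that $(\varphi(\cdot,o)-\psi_0(o))/\psi_1(o)$ is $s$-exact. This gives $\Delta(Q)\ge V_s/K$. Conversely, if $d\le s$ and $f$ is $s$-exact, then $\psi_0+\psi_1f$ satisfies (3).

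For the last bound, fix $z=b$. Let $\chi_A$ be the product of the conditionally standardized candidates in $A$. These products form an orthonormal basis, and $s$-exactness says that
$$f-b=\sum_{|A|>s}c_A\chi_A.\tag{6}$$
Let $U$ be the product law under which each candidate has mean midway between its two conditional means. Then $\sum_{|A|=k}(\mathbb E_U\chi_A)^2\le J^k/k!$. By Cauchy–Schwarz,
$$(\mathbb E_Uf-b)^2\le\mathbb E[(f-b)^2\mid z=b]\sum_{k>s}\frac{J^k}{k!}.$$
The left side averages to at least $1$ over $b=\pm1$. The sum on the right is at most $(eJ/(s+1))^{s+1}$ when $J\le s+1$. ∎

### B.5 Proof of Theorem 3

We first study $\Gamma$, and then show that it is the exponent.

**The function $\Gamma$.** The sets $\mathcal U_\varepsilon$ decrease with $\varepsilon$. Convex combinations of their members belong to the set with the corresponding combination of parameters. Thus $\Gamma$ is nonincreasing and concave.

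If $u\in\mathcal U_{1/2}$, then $u-\log|\zeta^2-a^2|$ extends to a subharmonic function that is bounded above on $\mathbb C$. It is therefore constant. For $\operatorname{Re}\zeta\ge0$ and $\rho=|\zeta-a|$, we have $|\zeta+a|\le\rho+2a$, with equality for real $\zeta>a$. The largest allowed constant is thus $-\log\kappa$, where
$$\kappa=\sup_{\rho>0}\frac{\rho(\rho+2a)}{1+\rho^2}=\frac{1+\sqrt{1+4a^2}}2.$$
Since $a^2/\kappa=\kappa-1$, this proves (b). It also shows that $\Gamma$ is finite, and hence continuous on $(0,\frac12)$.

For (a), put $t=\sqrt{1-\mu^2}\,\zeta$. Expanding and using the arithmetic–geometric mean inequality,
$$e^{\Phi_\pm}=\frac{|1+t|^2}{2(1\pm\mu)}+\frac{|1-t|^2}{2(1\mp\mu)}\ge\frac{|1-t^2|}{\sqrt{1-\mu^2}}=:e^{H}.$$
Equality holds on the boundary of the disc
$$D_\pm=\Big\{\zeta:\ |t\mp1/\mu|\le\sqrt{1-\mu^2}/\mu\Big\}.$$
The discs lie in opposite half-planes, so $\Phi=\Phi_\pm$ on $D_\pm$. The function $H$ is harmonic near the closure of $\Omega=\mathbb C\setminus(D_+\cup D_-)$, and $H(0)=-\frac12\log(1-\mu^2)$.

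For $u\in\mathcal U_0$, the function $u-H$ is bounded above on $\Omega$ and is nonpositive on the two circles. The extended maximum principle gives $u\le H$ on $\Omega$. Let $u_0$ equal $H$ on $\Omega$ and $\Phi_\pm$ on $D_\pm$. It is subharmonic, because at each boundary point it touches the harmonic minorant $H$. Thus $\Gamma(0)=H(0)$.

For $\varepsilon>0$, define
$$\rho_\varepsilon^2=\frac{\varepsilon}{1-\varepsilon},\qquad h_\varepsilon(\rho)=\varepsilon\log\frac{\rho^2}{\varepsilon}-(1-\varepsilon)\log(1-\varepsilon).$$
As a function of $\log\rho$, $h_\varepsilon$ is the tangent at $\rho_\varepsilon$ to the strictly convex function $\log(1+\rho^2)$. The maximum principle on a punctured disc shows that every $u\in\mathcal U_\varepsilon$ satisfies
$$u(\zeta)\le h_\varepsilon(|\zeta\mp a|)\qquad\text{for }|\zeta\mp a|\le\rho_\varepsilon.\tag{7}$$
The point $a$ lies in $D_+$, at distance $\mu/(1+\sqrt{1-\mu^2})=\rho_{\varepsilon_*}$ from its boundary.

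If $\varepsilon<\varepsilon_*$, the two discs in (7) lie inside $D_\pm$. Replace $u_0$ on them by $h_\varepsilon(|\zeta\mp a|)$. Convexity in $\log\rho$ preserves subharmonicity, so the result lies in $\mathcal U_\varepsilon$. Hence $\Gamma(\varepsilon)=H(0)$, and continuity extends this to $\varepsilon_*$.

If $\varepsilon>\varepsilon_*$, the open disc around $a$ in (7) contains a point of $\partial D_+$. At that point $h_\varepsilon<\Phi_+=H$. So there are $\delta>0$ and a closed disc $D\subset\Omega\setminus\{0\}$ on which $u-H\le-\delta$ for all $u\in\mathcal U_\varepsilon$. The maximum principle gives $u(0)\le H(0)-\delta\omega$, where $\omega>0$ is the harmonic measure of $\partial D$ at $0$ in $\Omega\setminus D$. This proves (a).

For continuity at $\frac12$, take $\varepsilon_k\uparrow\frac12$ and nearly maximizing $u_k\in\mathcal U_{\varepsilon_k}$. These functions are locally uniformly bounded above, and $u_k(0)$ is bounded below. A subsequence therefore converges in $L^1_{\rm loc}$ to a subharmonic $u$ with $u(0)\ge\limsup u_k(0)$ (Hörmander, 1990, Theorem 4.1.9). The bounds $u_k\le\Phi$ and (7) pass to the limit, so $u\in\mathcal U_{1/2}$. Hence $\lim\Gamma(\varepsilon_k)\le\Gamma(\frac12)$, and monotonicity gives the reverse inequality.

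**Reduction to polynomials.** Averaging over permutations preserves exactness and does not increase the error. We may thus take $f$ symmetric. Symmetric functions correspond bijectively to real polynomials of degree at most $m$ through
$$F(\zeta)=f(t,\dots,t),\qquad t=\sqrt{1-\mu^2}\,\zeta.$$
Write $F(\zeta)-b=\sum_kF_{b,k}(\zeta-ba)^k$. Comparing with the expansion in the basis $\chi_A$ shows that $f$ is $s$-exact if and only if $F_{b,k}=0$ for $k\le s$ and both signs $b$. It also shows that
$$N_b:=\mathbb E[(f-b)^2\mid z=b]=\sum_k\frac{F_{b,k}^2}{\binom mk}=\frac{m+1}\pi\int_{\mathbb C}\frac{|F(\zeta)-b|^2}{(1+|\zeta-ba|^2)^{m+2}}\,dA.$$
The last equality is a beta integral. In particular,
$$N_b\le(m+1)\sup_\zeta\frac{|F(\zeta)-b|^2}{(1+|\zeta-ba|^2)^m}.\tag{8}$$

**Lower bound.** Let $F$ be optimal. Replacing it by its odd part, we may assume that $F$ is odd and $N_1=N_{-1}=V_s$. Cauchy–Schwarz and the inequality $k^2\binom mk\le m^2\binom{m-1}{k-1}$ give
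$$|F'|^2\le m^2V_se^{m\Phi}.$$
Write $F'(\zeta)=W(\zeta^2)$. The polynomial $W$ vanishes to order at least $s$ at $a^2$. Since $F(0)=0$ and $F(a)=1$, some $x_0\in(0,a)$ has $F'(x_0)=1/a$.

We move $x_0$ to the origin by a contraction. For $0<\theta\le1$, let $\zeta_\theta$ be a square root of $a^2+\theta(\zeta^2-a^2)$ with nonnegative real part. If $\zeta^2$ is not real, then
$$\theta\frac{d}{d\theta}\log|\zeta_\theta-a|=\operatorname{Re}\frac{\zeta_\theta+a}{2\zeta_\theta}\ge\frac12.$$
Hence $\Phi(\zeta_\theta)\le\Phi(\zeta)$. By continuity this holds for all $\zeta$.

Take $\theta=1-x_0^2/a^2$ and $R(\zeta)=W(a^2+\theta(\zeta^2-a^2))$. Then $R(0)=1/a$, and
$$\frac1m\log\frac{|R|^2}{m^2V_s}\in\mathcal U_{s/m}.$$
Evaluating at zero yields
$$V_s\ge\frac{e^{-m\Gamma(s/m)}}{a^2m^2}.\tag{9}$$

**Upper bound.** Fix $u\in\mathcal U_\varepsilon$ with $u(0)>-\infty$. Put $\ell_v(\zeta)=(\zeta-v)/\sqrt{1+|v|^2}$ and $\ell_\infty=1$. Since $u\le\log(1+|\zeta|^2)+O(1)$, the Riesz representation on the sphere gives
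$$u(\zeta)=C+\int\log|\ell_v(\zeta)|^2\,d\nu(v)$$
for a constant $C$ and a probability measure $\nu$ on $\mathbb C\cup\{\infty\}$. The singularities of $u$ imply $\nu(\{\pm a\})\ge\varepsilon$.

Let $k=\lfloor(m-1)/2\rfloor$. Choose $k$ points $v_i$ as follows. Place $\lceil s/2\rceil$ at each of $\pm a$, and take the rest from an independent sequence with law $(\nu-\varepsilon\delta_a-\varepsilon\delta_{-a})/(1-2\varepsilon)$. Set $p=e^{kC/2}\prod_i\ell_{v_i}$. Almost surely, the empirical law of the points converges weakly to $\nu$, and the law of large numbers gives
$$|p(0)|^2=e^{ku(0)+o(k)}.$$
Fix such a realization.

The kernel $\log|\ell_v(\zeta)|^2-\Phi(\zeta)$ extends upper semicontinuously to the product of two spheres. Its $\nu$-integral is at most $-C$, including at $\zeta=\infty$ by the sub-mean inequality. Apply weak convergence along a convergent subsequence of maximizers of $|p|^2e^{-k\Phi}$ on the sphere. This gives
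$$|p|^2\le e^{k\Phi+o(k)}\quad\text{uniformly on }\mathbb C.$$

Let $R(\zeta)=p(\zeta)\overline{p(\bar\zeta)}$. This real polynomial has degree at most $m-1$, is nonnegative on $\mathbb R$, and vanishes to order at least $s$ at $\pm a$. It satisfies
$$|R|^2\le e^{(m-1)\Phi+o(m)},\qquad R(0)^2=e^{mu(0)+o(m)}.$$
Markov's inequality for polynomials gives $|R'|\le(m^2/a)\max_{[-a,a]}R$ on $[-a,a]$. It follows that $Z:=\int_{-a}^aR\ge aR(0)/(4m^2)$. Define
$$F(\zeta)=-1+\frac2Z\int_{-a}^\zeta R.$$
Then $F-b$ vanishes to order at least $s+1$ at $ba$, so $F$ defines an $s$-exact summary. Integrating along the segment from $ba$ to $\zeta$,
$$|F(\zeta)-b|^2\le e^{-mu(0)+o(m)}(1+|\zeta-ba|^2)^m.$$
By (8), $V_s\le e^{-mu(0)+o(m)}$. Taking the supremum over $u$ and combining with (9) proves the formula for the exponent.

**Part (c).** The sign statements and $\varepsilon_c>\varepsilon_*$ follow from concavity, continuity and $\Gamma(\varepsilon_*)>0$. Likewise, $\varepsilon_c=\frac12$ if and only if $\Gamma(\frac12)\ge0$. By (b), this means $a^2\ge2$, or $\mu^2\ge\frac23$. Finally, the bound on $V_s$ in Theorem 2(b), with $J=ma^2$, gives $\varepsilon_c\le ea^2$. ∎

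### B.6 Proof of Theorem 4

**The estimator.** Fix a pair of structures $(G,G')$. At least $m-2s$ candidates are valid in both, and each block contains at most $d$ of them. König's theorem, as in Lemma 2, gives $3g$ such candidates that lie in distinct blocks of both structures. Split them into sets $S_1,S_2,S_3$ of size $g$.

Let $\bar w_j$ be the sample mean of $w_j$, and let $\varsigma_j$ be the sign of its sample covariance with $x$. Form three votes
$$W_l=\operatorname{sign}\sum_{j\in S_l}\varsigma_j(w_j-\bar w_j),\qquad\operatorname{sign}(0)=1.$$
Fit their empirical law in $\ell_1$ distance by a model in which they are independent given $z$. Constrain $\Pr(z=1)$ to $[4c,1-4c]$, and constrain each error probability $p_l(b)=\Pr(W_l\ne z\mid z=b)$ to $[0,\delta]$, where $\delta=e^{-L}$.

Debias the votes with the fitted values $\hat p_l$, and let $\hat z$ be the majority polynomial of the results. Set
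$$\hat q_{G,G'}(b,v)=\frac1n\sum_{i=1}^n\mathbf 1\{o^{(i)}=v\}\frac{1+b\hat z^{(i)}}2,\qquad\hat q(b,v)=\min_G\max_{G'}\hat q_{G,G'}(b,v).$$
If $G^*$ is the true structure, then in each cell
$$\min_G\hat q_{G,G^*}\le\hat q\le\max_{G'}\hat q_{G^*,G'}.$$
It therefore suffices to control all pairs that contain $G^*$.

**A finite class of votes.** By (A2), both values of $z$ have probability at least $4c$. For a valid candidate,
$$|\operatorname{Cov}(w_j,x)|\ge8c^2\mu,\qquad z\operatorname{sign}(\mu_j)\big(\mathbb E[w_j\mid z]-\mathbb Ew_j\big)\ge8c\mu.$$
By Hoeffding's inequality and the condition on $n$, with probability at least $1-e^{-\gamma}/2$ every valid candidate has $\varsigma_j=\operatorname{sign}\mu_j$ and $|\bar w_j-\mathbb Ew_j|\le4c\mu$.

On this event, every relevant triple of votes belongs to a deterministic class. Its members use valid candidates from distinct blocks of $G^*$, the true signs, and thresholds within $4c\mu g$ of the mean of each signed sum. The class has at most $4^m(g+2)^3$ distinct members. For each member, $W_1,W_2,W_3,o$ are independent given $z$, and Hoeffding's inequality gives $p_l(b)\le e^{-8c^2\mu^2g}=\delta$.

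**Uniform bounds.** Put $\Lambda=K(m+\gamma)$ and $\eta=\sqrt{\Lambda/n}$. For a cell $(b,v)$ and $A\subseteq\{1,2,3\}$, let $X_A$ be the sample mean of
$$Y_A=\mathbf 1\{z=b,o=v\}\prod_{l\in A}\big(\mathbf 1\{W_l\ne z\}-p_l(b)\big).$$
If $A$ is nonempty, then $\mathbb EY_A=0$ and $|Y_A|\le1$. If $|A|\ge2$, then also $\mathbb EY_A^2\le\delta^2$, so for $0\le\lambda\le L$,
$$\log\mathbb Ee^{\pm\lambda Y_A}\le\delta^2(e^\lambda-1-\lambda)\le\delta\lambda^2/2.$$
Use $\lambda=\min(L,\eta/\sqrt\delta)$ in Chernoff's bound when $|A|\ge2$, and use Hoeffding's inequality for the other quantities below. With probability at least $1-e^{-\gamma}/2$, the following hold simultaneously over the class:

- $|X_A|\le\frac32\sqrt\delta\,\eta+\eta^2/L$ for $|A|\ge2$;
- $|X_A|\le K\eta$ for $|A|=1$;
- the empirical law of $(W_1,W_2,W_3)$ is within $K\eta$ of its true law.

The true and fitted votes have accuracies at least $1-2\delta\ge0.9$. The last item and (4) therefore give $|\hat p_l(b)-p_l(b)|\le\min(\delta,K\eta)$.

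**Conclusion.** Direct substitution shows that
$$\frac{1-z\hat z}2=e_1e_2+e_1e_3+e_2e_3-2e_1e_2e_3,\qquad e_l=\frac{\mathbf 1\{W_l\ne z\}-\hat p_l(z)}{1-\hat p_l(1)-\hat p_l(-1)}.$$
Each cell of $\hat q_{G,G'}-\hat q_{\rm or}$ is thus a sum of boundedly many terms with bounded coefficients. Each term is some $X_A$ multiplied by at least $2-|A|$ factors $p_l-\hat p_l$. Terms with $|A|\le1$ are at most $K\delta\eta$. The others are at most $K(\sqrt\delta\,\eta+\eta^2/L)$, which is the claimed bound. ∎

### B.7 Limitation: A Continuous Latent Instrument

Theorem 1 has no analogue in the Gaussian factor model. Let
$$z\sim N(0,1),\qquad w_j=\lambda_jz+e_j,\qquad x=\beta z+v,\qquad y=\alpha\beta z+u.$$
Here $\beta$ and all $\lambda_j$ are nonzero, and $(e,v,u)$ is a nondegenerate centered Gaussian vector independent of $z$. The $e_j$ are independent of each other and of $v$. Candidate $j$ is invalid if $\gamma_j=\operatorname{Cov}(e_j,u)\ne0$, and at most $s$ candidates are invalid.

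**Proposition 1.** *For any $m$ and any $s\ge1$, no asymptotically linear estimator of $\alpha$ is regular at a law with all $\gamma_j=0$.*

*Proof.* Vary $\alpha$ while adjusting the covariance of $(v,u)$ to hold the law of $(x,y)$ fixed. The only observable covariances that change are $\operatorname{Cov}(w_j,y)=\alpha\beta\lambda_j+\gamma_j$. The score of this path is therefore $\sum_j\beta\lambda_jS_j$, where $S_j$ is the score for $\gamma_j$.

Varying a single $\gamma_j$ stays in the model and leaves $\alpha$ fixed. The influence function of a regular asymptotically linear estimator must then be orthogonal to every $S_j$. It must also have inner product one with $\sum_j\beta\lambda_jS_j$, which is impossible. ∎
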